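# Causal Bandits with Uncalibrated Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal bandit with $N$ independent binary causes, watching a variable take a value is as informative as setting it. The cost of learning is then governed by the rarity $m$ of the causes, and grows only logarithmically with $N$. We ask what survives when the causes are read through sensors with unknown error rates. We determine the minimax simple and cumulative regret, up to one logarithmic factor, for every $N$, $m\ge4$, error level and horizon.

The logarithmic dependence on $N$ survives. At a constant error level and a long horizon, the effective number of arms for simple regret rises from $m$ to $m^2$ if the error rates are known, and to $m^3$ if they are not. Unknown rates also change the exponents of the horizon, make harmful interventions necessary, and prevent one learner from being optimal for both regrets.

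## 1. Introduction

Observation can replace experiment only to the extent that the observations are right. The manuscript *Casual Bandits* (Anonymous) and the paper of Lattimore et al. (2016) show how much observation saves when every cause is recorded exactly. We study the same problem with fallible records.

Their farmer illustrates the difficulty. Suppose her harvest is slightly better in seasons when a probe reports wet soil. Perhaps wet soil is common and mildly useful. Perhaps it is rare and very useful, and most of the reports are false alarms. No amount of watching separates these explanations. She can water the field and measure the result, or she can keep it dry on purpose and count false alarms. The second experiment harms the crop, but it may be far more informative. With many variables she must decide which sensors deserve either experiment.

We solve this problem in three models. *Calibrated* sensors have known error rates. *Uncalibrated* sensors have unknown ones. *Blind* sensors are uncalibrated and cannot be read while their own variable is being set, like a thermometer outside the greenhouse. For a constant error level and a horizon $m^2\le T\le N$, the minimax rates are as follows, up to a factor $\log(NT)$.

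| Sensors | Simple regret | Cumulative regret |
|---|---|---|
| Exact | $\sqrt{m/T}$ | $\sqrt{mT}$ |
| Calibrated | $\sqrt{m^2/T}$ | $m\sqrt T$ |
| Uncalibrated | $\min\{(m^2/T)^{1/3},\sqrt{m^3/T}\}$ | $\min\{(mT)^{2/3},m^{7/8}T^{5/8}\}$ |
| Blind | $(m^2/T)^{1/4}$ | $m^{1/2}T^{3/4}$ |

The first row is included for comparison. Its simple regret is due to Lattimore et al. (2016). Its cumulative upper bound follows, when the marginals are known, from results on expert advice and mediator feedback (McMahan & Streeter, 2009; Eldowa et al., 2024). To our knowledge the other rows are new.

Those methods, and later ones for post-action contexts (Bilodeau et al., 2022; Liu et al., 2024; Abouei et al., 2026), gain their advantage when the reward is independent of the action given what is observed. Sensor errors destroy that property. Guo et al. (2023) treat a different kind of error, in a context seen before acting.

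Several ingredients are classical. Misclassification attenuates effects, and known error rates allow a correction (Bross, 1954; Aigner, 1973; Pearl, 2010). Independent causes cannot all have large effects, a form of Bessel's inequality that Tosh et al. (2021) call a piranha theorem. We also use phased elimination (Even-Dar et al., 2006) and the lower bound method of Auer et al. (1995).

## 2. Problem Setup

Independent binary variables $X_1,\dots,X_N$ cause a reward $Y\in[0,1]$, whose conditional mean $r(X)$ is arbitrary and unknown. An *arm* $a=(i,j)$ is the intervention $do(X_i=j)$, and its *opposite* is $\bar a=(i,1-j)$. An *action* is an arm or $do()$.

In each of $T$ rounds the learner chooses an action and sees $Y$ and readings $Z\in\{0,1\}^N$. It never sees $X$. Given $(X,Y)$ the readings are independent, and the law of $Z_i$ depends only on $X_i$. For $a=(i,j)$ we assume
$$q_a=\mathrm P\{X_i=j\}\ge 1/m,\qquad e_a=\mathrm P\{Z_i=j\mid X_i=1-j\}\le\delta .$$
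The parameters $N,T\ge2$, $m\ge4$ and $\delta\in[0,1/4]$ are known, and $q$ is unknown. The false alarm rates $e_a$ are known only in the calibrated model. In the blind model $Z_i$ is withheld whenever $X_i$ is set.

**Remark 1.** The original definition of $m$ tolerates up to $m$ rarer arms. This cannot be kept once $\delta\ge1/m$. An impossible event with false alarm rate $1/m$ looks exactly like an irrelevant, perfectly measured event of probability $1/m$ until its variable is set. One such exception at an unknown position would take order $N$ rounds to find.

Let $\mu_a$ be the mean reward of $a$, let $\mu_0$ be that of $do()$, and call $g_a=\mu_a-\mu_0$ the *gain*. Since $q_ag_a+q_{\bar a}g_{\bar a}=0$, the best mean $\mu^*$ is attained by an arm. The *gap* of an action is $\mu^*$ minus its mean. The cumulative regret $R_T$ is the expected sum of the gaps of the actions played. The simple regret $r_T$ is the expected gap of an action recommended at the end.

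Put $L=\log(NT)$, $M=m+\delta m^2$, and
$$H_1=\sqrt{T\min\{\delta m^2,\delta^2m^3\}},\qquad H_2=(\delta m^4T)^{1/3},\qquad H_3=\delta m^3,\qquad H_4=H_2^{3/4}H_3^{1/4}.$$
Define $H$ by the following table.

| Model | Simple regret | Cumulative regret |
|---|---|---|
| Calibrated | $0$ | $0$ |
| Uncalibrated | $\min\{H_1,H_2,H_3\}$ | $\min\{H_1,H_2,H_4\}$ |
| Blind | $H_1$ | $H_1$ |

**Theorem 2.** *Let $K^*=\min\{N,T,M+H\}$, with the appropriate entry for $H$. The minimax simple regret is $\Omega(\sqrt{K^*/T})$ and $O(L\sqrt{K^*/T})$. The minimax cumulative regret is $\Omega(\sqrt{K^*T})$ and $O(L\sqrt{K^*T})$.*

All implied constants are universal. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 3. Upper Bounds on the Simple Regret

We first find what replaces the identity between seeing and doing. Expectations refer to $do()$ unless stated otherwise. For $a=(i,j)$ write
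$$I_a=\mathbb 1\{Z_i=j\},\quad U_a=\frac{\mathbb 1\{X_i=j\}}{q_a},\quad p_a=\mathbb EI_a,\quad d_a=p_a-e_a,\quad \kappa_a=\operatorname{Cov}(I_a,Y).$$
Here $U_a$ is the density of the law of $X$ under $a$ with respect to its law under $do()$.

**Lemma 3.** *We have $1/(2m)\le q_a/2\le d_a\le q_a$ and $p_a\le4Md_a^2$. Moreover,*
$$\mathbb E[I_a\mid X,Y]=e_a+d_aU_a,\qquad g_a=\frac{\kappa_a}{p_a-e_a},\tag{1}$$
$$\sum_a\frac{\kappa_a^2}{d_a}\le\frac14,\qquad \sum_ag_a^2\le \frac m4.\tag{2}$$

*Proof.* The conditional mean of $I_a$ is $e_a+(1-e_a-e_{\bar a})\mathbb 1\{X_i=j\}$, so $d_a=(1-e_a-e_{\bar a})q_a$. Together with $\operatorname{Cov}(U_a,Y)=g_a$, this gives (1) and the bounds on $d_a$. Next, $p_a\le d_a+\delta\le(2m+4\delta m^2)d_a^2$. By independence and Bessel's inequality,
$$\sum_aq_ag_a^2=\sum_i\operatorname{Var}(\mathbb E[Y\mid X_i])\le\operatorname{Var}Y\le1/4,$$
which implies (2). □

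In (1), observation supplies $\kappa_a$ and $p_a$. The missing number $e_a$ is the mean of $I_a$ under the *opposite* arm.

We estimate every mean by the median of means. From $h$ independent samples of variance $v$, where $h$ is at least a universal multiple of $L$, its error is $O(\sqrt{vL/h})$ with probability at least $1-(NT)^{-5}$. The estimator need not know $v$ (Lugosi & Mendelson, 2019). A batch size written $O(\cdot)$ below means a sufficiently large universal multiple, rounded up.

Each batch is fresh, and a run forms at most $5NT$ estimates. So all these error bounds hold with probability at least $1-1/T$, and we work on that event. Its complement adds at most $1/T$ to $r_T$ and $1$ to $R_T$.

The algorithms use a small universal constant $\alpha\le1/20$ and a large one $C\ge1/\alpha$, chosen in that order.

**Algorithm 1: Elimination with parameter $K$**

Let $A$ be the set of all arms. For $\epsilon=1/8,1/16,\dots$, while $\epsilon\ge\epsilon_*=C\sqrt{KL/T}$, do the following.

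1. Put $n=|A|$ and $\sigma=\sqrt{m/n}$.
2. Obtain an estimate $\hat\mu_a$ for each $a\in A$:
   - if $n\le K$, play each arm of $A$ for $O(L/\epsilon^2)$ rounds;
   - if $n>K$ and $\sigma\le\epsilon$, use Algorithm 2;
   - if $n>K$ and $\sigma>\epsilon$, use Algorithm 3.
3. Delete the arms with $\hat\mu_a<\max_{b\in A}\hat\mu_b-2\epsilon$.

Play any surviving arm for the remaining rounds and recommend it.

Call $K$ *admissible* if $K\ge2N$, or if $K\ge\max\{40ML,H\}$ with $H$ the simple regret entry for the model.

**Theorem 4.** *For admissible $K$, Algorithm 1 has $r_T=O(\sqrt{KL/T})$.*

If $K\ge2N$ neither subroutine is called, so in analysing them we assume the second condition. We maintain the invariant that each phase starts with an optimal arm in $A$ and all gaps in $A$ at most $8\epsilon$. By (2), some arm of $A$ has $|g_a|\le\sigma$. Hence
$$\mu^*-\mu_0\le\sigma+8\epsilon,\qquad |g_a|\le\sigma+8\epsilon\quad(a\in A).\tag{3}$$

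### 3.1. When doing nothing is nearly optimal

If $\sigma\le\epsilon$, all active gains are $O(\epsilon)$. It is then enough to know $d_a$ to constant relative accuracy, and only for arms with a visible covariance.

**Algorithm 2: Observe, then calibrate selectively**

1. Play $do()$ for $O(ML/\epsilon^2)$ rounds. Estimate $\mu_0$, $p_a$ and $\mathbb E[I_aY]$, and form the plug-in estimate $\hat\kappa_a$.
2. For each $a\in A$ with $|\hat\kappa_a|\le\epsilon/(4m)$, set $\hat\mu_a=\hat\mu_0$.
3. For each other $a\in A$, start with $\xi=\delta$ and $\hat e_a=0$. In the calibrated model start instead with $\xi=0$ and $\hat e_a=e_a$. Repeat:
   - Put $\hat d_a=\hat p_a-\hat e_a$. If $\hat d_a\ge20\xi$, set $\hat\mu_a=\hat\mu_0+\hat\kappa_a/\hat d_a$ and stop.
   - Halve $\xi$. If $\xi<\epsilon\sqrt\delta$, or the model is blind, estimate $\mu_a$ from $O(L/\epsilon^2)$ plays of $a$ and stop.
   - Play $\bar a$ for $O(\delta L/\xi^2)$ rounds to obtain $|\hat e_a-e_a|\le\xi$.

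**Lemma 5.** *Algorithm 2 returns estimates within $\epsilon$ and uses $O(KL/\epsilon^2)$ rounds.*

*Proof.* Both $I_a$ and $I_aY$ have variance at most $p_a$. Step 1 therefore gives $|\hat\mu_0-\mu_0|\le\epsilon/10$ and
$$|\hat p_a-p_a|,\ |\hat\kappa_a-\kappa_a|\le\frac{\epsilon}{200}\sqrt{\frac{p_a}M}\le\frac{\epsilon d_a}{100}.\tag{4}$$
An arm handled in step 2 has $|g_a|\le0.51\epsilon$, so its estimate is accurate.

In step 3 we always have $|\hat d_a-d_a|\le\xi+d_a/800$. If the test $\hat d_a\ge20\xi$ succeeds, then $|d_a/\hat d_a-1|\le0.052$. Since $|g_a|\le9\epsilon$,
$$\Big|\frac{\hat\kappa_a}{\hat d_a}-g_a\Big|\le\frac{|\hat\kappa_a-\kappa_a|}{\hat d_a}+|g_a|\Big|\frac{d_a}{\hat d_a}-1\Big|\le\frac\epsilon2.$$
This proves accuracy.

The test succeeds whenever $\xi\le d_a/22$. Let $B$ be the set of arms on which step 3 spends any rounds. For $a\in B$ we have $d_a<22\delta$, so $p_a<23\delta$. Then (4) gives $|\hat\kappa_a-\kappa_a|\le\epsilon/(40m)$, and hence $|\kappa_a|\ge\epsilon/(5m)$. By (2),
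$$\sum_{a\in B}\frac1{d_a}=O\Big(\frac{m^2}{\epsilon^2}\Big).\tag{5}$$

In the uncalibrated model, every value of $\xi$ reached for $a\in B$ exceeds $d_a/44$. Summing the geometric series, and including a possible direct estimate, the arm costs $O(L/\epsilon^2)$ times
$$\min\Big\{1,\frac{\delta\epsilon^2}{d_a^2}\Big\}\le\frac1{d_a}\min\{22\delta,\ \epsilon\sqrt\delta,\ 2m\delta\epsilon^2\}.$$
Also $B$ is empty unless $\delta m>1/44$, in which case $\delta m^2=O(H_1^2/T)$. Using (5) and $T\epsilon^2\ge K$, the total cost of step 3 is
$$O\Big(\frac L{\epsilon^2}\min\Big\{\frac{H_1^2}K,\ \frac{H_2^{3/2}}{K^{1/2}},\ H_3\Big\}\Big)=O\Big(\frac{KL}{\epsilon^2}\Big).$$
In the blind model the first term of each minimum is still a valid bound, and $K\ge H_1$. In the calibrated model $B$ is empty. □

### 3.2. When doing nothing may be costly

If $\sigma>\epsilon$, we recover observational expectations while playing active arms. Playing a uniformly random arm from a set $S$ of size $k$ gives $X$ the density $k^{-1}\sum_{b\in S}U_b$. Multiple importance sampling (Veach & Guibas, 1995) would divide by this density, but $X$ is hidden.

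We replace the reciprocal by a weight that is multilinear in the other variables, and so can be estimated from their sensors. The integral identity involved is the one behind Owen's (1972) formula for the Shapley value.

**Algorithm 3: Simulate observation**

Put $\eta=\alpha\epsilon$, $\theta=\eta/\sigma$ and $k=\lfloor n/4\rfloor$. Choose $S_1,S_2\subset A$ of size $k$ whose $2k$ arms lie on distinct variables.

1. Play one arm of $S_1$ and one of $S_2$ for $O(ML/\eta^2)$ rounds each. For each $a\in A$, use a batch that leaves its variable free to obtain $|\hat p_a-p_a|\le\eta d_a$.
2. For each $a\in A$ obtain $|\hat e_a-e_a|\le\theta/m$. Use $e_a$ if it is known, or $0$ if $\delta\le\theta/m$. Otherwise play $\bar a$ for $O(\delta m^2L/\theta^2)$ rounds.
3. Put $\hat d_a=\hat p_a-\hat e_a$ and $V_a=(I_a-\hat e_a)/\hat d_a$. For each $S\in\{S_1,S_2\}$, spend $O(ML/\eta^2)$ rounds as follows: play a uniformly random $b\in S$ and compute
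$$W=\int_0^L\prod_{c\in S\setminus\{b\}}\Big(1-\frac{tV_c}k\Big)\,dt.$$
4. For each $a\in A$, take a set $S$ that avoids its variable. Let $\hat\mu_a$ estimate the mean of $WYV_a$ in that batch.

**Lemma 6.** *For small enough $\alpha$, Algorithm 3 returns estimates within $\epsilon$. Step 2 uses $O(H_3L/\epsilon^2)$ rounds, and uses none unless $K<\min\{H_1,\sqrt{mT}\}$.*

*Proof.* The count for step 2 follows from $n/\theta^2=m/\eta^2$. If that step plays anything, then $\eta<\sigma\min\{1,\delta m\}$. Since $\eta^2\ge K/T$ and $\sigma^2<m/K$,
$$K^2<mT\min\{1,\delta^2m^2\}\le\min\{mT,H_1^2\}.$$
In particular, step 2 plays nothing in the blind model.

*Corrected readings.* Condition on steps 1 and 2. We have $\eta\le\theta\le1/20$ and $|\hat d_a-d_a|\le3\theta d_a$. By (1),
$$\tilde U_a:=\mathbb E[V_a\mid X]=1+\beta_a+\lambda_a(U_a-1),\qquad \beta_a=\frac{p_a-\hat p_a}{\hat d_a},\quad\lambda_a=\frac{d_a}{\hat d_a}.$$
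Here $|\beta_a|\le2\eta$, $|\lambda_a-1|\le4\theta$ and $\lambda_a\le1.18$. It follows that $\mathbb EV_a\ge0.9$, $\mathbb EV_a^2\le6M$ and $\mathbb E|\tilde U_a|\le4$. By (3), $|g_a|\le9\sigma$, so
$$\mathbb E[r(X)\tilde U_a]=(1+\beta_a)\mu_0+\lambda_ag_a=\mu_a+O(\eta).\tag{6}$$

*Variance.* Since $k\ge n/5\ge8ML$, for $0\le t\le L$ we have
$$\mathbb E(1-tV_c/k)^2\le1-1.8t/k+6Mt^2/k^2\le e^{-t/k}.\tag{7}$$
Given $b$, the factors of $W$ and the variable $V_a$ are independent and have their observational laws. Minkowski's inequality gives $\|W\|_2\le2k/(k-1)\le3$. Thus $WYV_a$ has second moment at most $54M$, and $\hat\mu_a$ is within $\eta$ of its mean.

*Bias.* Put $F_c(t)=1-t\tilde U_c/k$. Conditioning on $X$ and changing measure shows that the mean of $WYV_a$ in the batch is $\mathbb E[r(X)\tilde U_a\Lambda]$, where
$$\Lambda=\int_0^L\frac1k\sum_{b\in S}U_b\prod_{c\ne b}F_c(t)\,dt.$$
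Let $D_b=U_b-\tilde U_b=(1-\lambda_b)(U_b-1)-\beta_b$. Differentiating $\prod_cF_c(t)$ gives
$$\Lambda-1=-\prod_{c\in S}F_c(L)+\int_0^LG(t)\,dt,\qquad G(t)=\frac1k\sum_{b\in S}D_b\prod_{c\ne b}F_c(t).$$
By Jensen's inequality and (7), $\mathbb EF_c(t)^2\le e^{-t/k}$. The first term therefore has $L^2$ norm at most $e^{-L/2}\le\eta$.

For the second term, use $\operatorname{Var}U_b\le m\le5k\sigma^2$ and $\sigma\le1$ to obtain
$$\mathbb ED_b^2\le16\theta^2m+4\eta^2=O(k\eta^2),\qquad|\mathbb E[D_bF_b]|\le2\eta+5\theta mt/k=O((1+t)\eta).$$
By independence,
$$k^2\,\mathbb EG^2=\sum_b\mathbb ED_b^2\prod_{c\ne b}\mathbb EF_c^2+\sum_{b\ne b'}\mathbb E[D_bF_b]\,\mathbb E[D_{b'}F_{b'}]\prod_{c\ne b,b'}\mathbb EF_c^2.$$
Hence $\|G(t)\|_2=O((1+t)e^{-t/4}\eta)$, and $\|\Lambda-1\|_2=O(\eta)$.

As $\Lambda$ is independent of $\tilde U_a$, we get $|\mathbb E[r(X)\tilde U_a(\Lambda-1)]|=O(\eta)$. With (6), this gives $|\hat\mu_a-\mu_a|=O(\eta)$. The constant does not depend on $\alpha$, so a small enough $\alpha$ makes the error at most $\epsilon$. □

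*Proof of Theorem 4.* The invariant holds initially. Estimates within $\epsilon$ keep an optimal arm and leave only gaps of at most $4\epsilon$, so the invariant persists.

To count rounds, note that
$$H_2\le K<\sqrt{mT}\quad\Longrightarrow\quad K\ge H_3\ \text{ and }\ K\ge H_4,\tag{8}$$
because $KmT>K^3\ge\delta m^4T$. If step 2 of Algorithm 3 plays anything, then Lemma 6, admissibility and (8) give $K\ge H_3$. Every phase therefore takes $O(KL/\epsilon^2)$ rounds. The total is $O(T/C^2)$, which is at most $T$ for large $C$. The recommended arm has gap at most $8\epsilon_*$. □

## 4. Upper Bound on the Cumulative Regret

It remains to pay for the opposite arms, which may be much worse than those still active.

**Theorem 7.** *For admissible $K$, Algorithm 1 has*
$$R_T=O\Big(\sqrt{KTL}+\sqrt{KT}\,(H_4/K)^2\Big).$$
*If in addition $K\ge2N$, or $K$ is at least the cumulative regret entry for $H$, then $R_T=O(\sqrt{KTL})$.*

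*Proof.* Active arms have gap at most $8\epsilon$. In Algorithm 2, (3) shows that $do()$ has gap at most $9\epsilon$ and that $\bar a$ has gap at most $9\epsilon+|g_{\bar a}|$.

If $q_a\le1/2$, then $|g_{\bar a}|\le|g_a|\le9\epsilon$. If $q_a>1/2$, then $d_a\ge1/4$, so calibrating $a$ takes only $O(L)$ plays of $\bar a$. For these plays use $|g_{\bar a}|\le\epsilon+g_{\bar a}^2/\epsilon$. By (2), the second terms contribute $O(mL/\epsilon)$ in total.

Thus, apart from step 2 of Algorithm 3, a phase has regret $O(KL/\epsilon)$. Summing over phases and adding $8T\epsilon_*$ for the final rounds gives $O(\sqrt{KTL})$.

Step 2 of Algorithm 3 plays the $n$ opposite arms equally often. By (2), (3) and Cauchy–Schwarz, their average gap is at most $10\sigma\le10\sqrt{m/K}$. Over all phases, Lemma 6 bounds the regret of this step by
$$O\big(\sqrt{m/K}\,H_3L/\epsilon_*^2\big)=O\big(\delta m^{7/2}TK^{-3/2}\big)=O\big(\sqrt{KT}(H_4/K)^2\big).$$

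This term arises only in the uncalibrated model with $K<\min\{2N,H_1,\sqrt{mT}\}$. In that case, $K\ge\min\{H_1,H_2,H_4\}$ implies $K\ge H_4$ by (8). □

Taking $K=\min\{2N,40ML+H\}$ in Theorems 4 and 7, and using $r_T\le1$ and $R_T\le T$, proves the upper bounds of Theorem 2.

## 5. Lower Bounds

All rewards in this section are Bernoulli. We use the bound $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ and a standard testing argument.

Let $P_0,P_1,\dots,P_n$, with $n\ge2$, be the laws of a learner's history in $n+1$ instances. Suppose that in instance $i\ge1$ every action except $(i,1)$ has gap at least $\Delta$. Then
$$\frac1n\sum_{i=1}^n\mathrm{KL}(P_0,P_i)\le\frac18\quad\Longrightarrow\quad r_T\ge\frac\Delta4\ \text{ in some instance}.\tag{9}$$
Indeed, Pinsker's inequality bounds the average probability of a correct recommendation by $1/n+1/4$. By the chain rule, $\mathrm{KL}(P_0,P_i)$ is the sum of the one-round divergences, weighted by the expected numbers of plays under $P_0$.

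**Theorem 8.** *In all three models, every learner has $r_T=\Omega(\sqrt{\min\{N,T,M\}/T})$ in some instance.*

*Proof.* For every $i$ let $q_{(i,1)}=1/m$, $e_{(i,1)}=\delta$ and $e_{(i,0)}=0$, and reveal these values. Instance $0$ has $r=1/2$. Instance $i\le N$ has $r(x)=1/2+\epsilon x_i$, where $\epsilon=\frac1{12}\sqrt{\min\{N,T,M\}/T}$.

Playing $(i,1)$ contributes divergence at most $6\epsilon^2$. Any other action contributes at most
$$6\epsilon^2\,\mathbb E\big[\mathrm P\{X_i=1\mid Z_i\}^2\big]=\frac{6\epsilon^2}{m^2p_{(i,1)}}\le\frac{12\epsilon^2}M,$$
since $p_{(i,1)}\ge\max\{1/m,\delta\}$. The average divergence is at most $18\epsilon^2T/\min\{N,M\}\le1/8$. Apply (9) with $\Delta=3\epsilon/4$. □

The next construction makes one cause rarer and stronger, and hides the change behind extra false alarms.

**Theorem 9.** *Let $n$ be an integer with $m\le n\le\min\{N,T,H_1\}$, and fix a learner.*

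*(a) In the blind model, or in the uncalibrated model with $n\le\min\{H_2,H_3\}$, some instance has $r_T\ge\frac1{720}\sqrt{n/T}$.*

*(b) In the uncalibrated model with $n\le\sqrt{mT}$, either some instance has $r_T\ge\frac1{720}\sqrt{n/T}$, or some instance has $R_T\ge\frac1{18}\sqrt{nT}\,(H_4/n)^2$.*

*Proof.* Set
$$\epsilon=\frac1{20}\sqrt{\frac nT},\quad v=\frac n{\sqrt{mT}},\quad s=\frac{\max\{v,v^2\}}{10},\quad q=\frac{1+s}m,\quad\omega=\frac\epsilon s.$$
The condition $n\le H_1$ gives $s\le\delta m/10$, so $q\le1/2$. Also
$$\omega^2nq=\frac{v^2(1+s)}{400s^2}\le\frac14+\frac1{40}.$$
Since $nq\ge1$, we have $\omega\le1$.

*Instance $0$.* For $i\le n$ take $q_{(i,1)}=q$, $e_{(i,1)}=e:=\delta/2$ and $e_{(i,0)}=0$. The other variables are fair coins with perfect sensors. The mean reward is
$$f(x)=\frac12+\frac14\sin\Big(\omega\Big(\sum_{l\le n}x_l-(n-1)q-\frac12\Big)\Big).$$
For $i\le n$, changing $x_i$ from $0$ to $1$ changes $f$ by
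$$\partial_if=\frac12\sin\frac\omega2\,\cos\Big(\omega\sum_{l\le n,\ l\ne i}(x_l-q)\Big).$$
Thus $|\partial_if|\le\omega/4$. Using $\cos z\ge1-z^2/2$, we also get $\mathbb E\,\partial_if\ge\omega/9$. So the arms $(i,1)$, $i\le n$, are all optimal, and their opposites have gap at least $\omega/9$.

*Instance $i\le n$.* Change $q_{(i,1)}$ to $1/m$ and the mean reward to $f+sx_i\partial_if$. Change $e_{(i,1)}$ to the solution $e'$ of
$$(1-1/m)(1-e')=(1-q)(1-e).$$
Then $0\le e'-e=(1-e)s/(m-1)\le4s/(3m)$, so $e'\le\delta$. The reward changes by at most $\epsilon/4$, so the instance is valid. We compare it with instance $0$ action by action.

- *Actions that leave $X_i$ free have identical observation laws.* Condition on all the other variables, and let $f_0$ be the value of $f$ at $x_i=0$. The probability of $Z_i=0$ is unchanged by the choice of $e'$. That reading implies $X_i=0$, and hence mean reward $f_0$. The overall mean reward is $f_0+q\,\partial_if$ in both instances. These three numbers determine the law of $(Z_i,Y)$.
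- *Under $(i,1)$,* $Z_i=1$ in both instances. The mean reward rises by $s\,\mathbb E\,\partial_if\ge\epsilon/9$. Revealing $X$ shows that the divergence is at most $\epsilon^2$.
- *Under $(i,0)$,* only the law of $Z_i$ changes, and $Z_i$ is independent of the other observations. The divergence is at most $(e'-e)^2/(e'(1-e'))\le5s^2/(\delta m^2)$. In the blind model it is zero.

Hence every action except $(i,1)$ has gap at least $\epsilon/9$ in instance $i$. Let $T_0\le T$ be the expected total number of plays of $(1,0),\dots,(n,0)$ in instance $0$. Then
$$\frac1n\sum_i\mathrm{KL}(P_0,P_i)\le\frac1{400}+\frac{T_0}{20T}\max\Big\{\frac n{H_3},\Big(\frac n{H_2}\Big)^3\Big\},\tag{10}$$
with the second term absent in the blind model. Part (a) follows from (9).

In part (b) we have $v\le1$, so the maximum in (10) is $n/H_3$ and $\omega=\frac12\sqrt{m/n}$. If $T_0\le TH_3/n$, then (9) applies again. Otherwise the regret in instance $0$ is at least
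$$\frac\omega9\cdot\frac{TH_3}n=\frac1{18}\sqrt{nT}\,(H_4/n)^2.\qquad\square$$

*Proof of the lower bounds in Theorem 2.* A learner that recommends a uniformly random past action has $r_T=R_T/T$. So lower bounds on simple regret transfer to cumulative regret.

If $\min\{N,T,H\}<2m$, Theorem 8 suffices. Otherwise combine it with Theorem 9 at $n=\lfloor\min\{N,T,H\}\rfloor$. Part (a) covers every case except uncalibrated cumulative regret with $H_3<H_2$. There $\delta^2m^5<T$, so $n\le H_4\le\sqrt{mT}$. Both alternatives of part (b) then give $R_T=\Omega(\sqrt{nT})$. □

## 6. Discussion

For this section fix $m$ and $\delta>0$, take $N=T$, and ignore logarithms.

**The two regrets conflict.** For ordinary bandits, one learner attains both minimax rates. The classical conflict between the objectives concerns instance-dependent rates (Bubeck et al., 2009). With uncalibrated sensors the conflict reaches the minimax rates themselves. By Theorems 4, 7 and 9(b), for $0\le\beta\le1/8$ the smallest worst-case cumulative regret compatible with simple regret $T^{-1/2+\beta}$ is $T^{1-3\beta}$. Optimal simple regret therefore costs nearly linear cumulative regret.

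**Harmful experiments are necessary.** In every instance of Theorem 9, the arms $(i,0)$ with $i\le n$ are worse than doing nothing. A learner that avoids them has $T_0=0$ in (10). It then suffers the blind rate $T^{3/4}$ instead of $T^{5/8}$.

**The exponents require many variables.** For fixed $N$ the regret is eventually of order $\sqrt{NT}$, so there is no conflict with the classification of finite partial monitoring games (Bartók et al., 2014). Sparse linear bandits show a related change of exponent in high dimension, also caused by informative but costly actions (Hao et al., 2020).

## 7. Future Open Questions

- Determine the exact logarithmic factors in Theorem 2.
- Find the price of not knowing $m$ and $\delta$.
- Allow dependent causes or correlated sensor errors.

## 8. Conclusion

A causal bandit need not try every intervention or calibrate every sensor, because only a few sensors can conceal a large effect. Known error rates replace $m$ by $m+\delta m^2$. Unknown rates add the term $H$ of Theorem 2, which no learner can avoid.

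## References

Abouei, A. M., Shahverdikondori, M., Emamjomeh, E., and Kiyavash, N. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.

Aigner, D. J. Regression with a binary independent variable subject to errors of observation. *Journal of Econometrics*, 1, 1973.

Anonymous. Casual Bandits. Preliminary manuscript.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. Gambling in a rigged casino: The adversarial multi-armed bandit problem. *FOCS*, 1995.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

Bilodeau, B., Wang, L., and Roy, D. M. Adaptively exploiting d-separators with causal bandits. arXiv:2202.05100, 2022.

Bross, I. Misclassification in 2×2 tables. *Biometrics*, 10, 1954.

Bubeck, S., Munos, R., and Stoltz, G. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

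Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

Guo, Y., Xu, Z., and Murphy, S. Online learning in bandits with predicted context. arXiv:2307.13916, 2023.

Hao, B., Lattimore, T., and Wang, M. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

Lattimore, F., Lattimore, T., and Reid, M. D. Causal bandits: Learning good interventions via causal inference. arXiv:1606.03203, 2016.

Liu, Z., Attias, I., and Roy, D. M. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. arXiv:2407.00950, 2024.

Lugosi, G. and Mendelson, S. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

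McMahan, H. B. and Streeter, M. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.

Owen, G. Multilinear extensions of games. *Management Science*, 18, 1972.

Pearl, J. On measurement bias in causal inference. *UAI*, 2010. arXiv:1203.3504.

Tosh, C., Greengard, P., Goodrich, B., Gelman, A., Vehtari, A., and Hsu, D. The piranha problem: Large effects swimming in a small pond. arXiv:2105.13445, 2021.

Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
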